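# Filter and Read: Beating the Condition Number in Decentralized Least Squares with Quantum Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum solver prepares the solution of a linear system with $d$ variables and condition number $\kappa$ as a state in about $\kappa$ steps. Reading the state out takes about $d$ copies. The product $d\kappa$ is also the number of bits spent by a classical distributed solver, so this route saves no communication when the whole solution vector is wanted. We show that the product is avoidable. Our algorithm returns the solution as a classical vector after $\tilde O(\Lambda)$ queries, where $\Lambda=\sum_j1/\sigma_j$ is the sum of the reciprocal singular values. This is optimal up to logarithmic factors for every spectrum. The algorithm yields a protocol that solves consistent least squares problems on any connected network of $m$ nodes with $\tilde O(m\Lambda)$ qubits. For square Gaussian designs, the cost falls from $\tilde O(md^2)$ to $\tilde O(md)$. We also prove an unconditional advantage: on one class of two-node problems, $\tilde O(d)$ qubits suffice, while every classical protocol needs $\tilde\Omega(d^{4/3})$ bits.

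## I. Introduction

A network of $m$ nodes has to fit a linear model to data scattered among them, and **return all of its coefficients as ordinary numbers**:

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^m\|A_ix-b_i\|^2. \tag{LS}$$

The pair $(A_i,b_i)$ is known only to node $i$. Stacking the pairs gives $(A,b)$. We scale $A$ so that its singular values satisfy $1\ge\sigma_1\ge\dots\ge\sigma_d$, and put $\kappa=1/\sigma_d$. Problem (LS) is a basic test case for the communication cost of learning [1]–[4]. Chebyshev iteration with rounded messages solves it with $\tilde O(md\kappa)$ bits.

Quantum messages look well suited to this problem, since a direction in $\mathbb R^d$ fits in about $\log d$ qubits. Quantum solvers [5], [6] do give exponential savings in communication if the output may be a quantum state or a sample from it [7]. The well-known obstacle is readout [8]. Tomography needs about $d$ preparations of the state [9], [10], and each preparation costs about $\kappa$ steps. This brings the total back to $d\kappa$.

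Two questions remain. Is the product $d\kappa$ necessary for reading out a solution? Can quantum communication help at all with (LS) when the full model is required? We answer both through the following **contributions**:

1. We give an algorithm that reads out the solution with $O(\Lambda\log^2(2\Lambda))$ queries to the matrix, where $\Lambda=\sum_j1/\sigma_j\le d\kappa$. For every prescribed list of singular values, $\Omega(\Lambda/\log(2d))$ queries are necessary (Theorem 1).
2. We turn the algorithm into a protocol for consistent instances of (LS). It uses $\tilde O(m\Lambda)$ qubits on any connected network, with polylogarithmic dependence on the accuracy (Theorem 2).
3. We prove that no classical protocol has such a guarantee. This gives a polynomial separation for a learning problem whose inputs and output are classical (Theorem 3).
4. We extend the method to noisy regression and quadratic saddle point problems. With quantum random access memory, it solves dense Gaussian systems in $\tilde O(d^2)$ time, which is nearly linear in the input size (Corollaries 1–4).

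We know of no earlier proof that quantum communication helps to compute an entire least squares solution.

**Notations:** The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or operator norm and the Frobenius norm. For a matrix $M$, $\Lambda(M)$ is the sum of the reciprocals of its nonzero singular values. The orthogonal projector onto a subspace $V$ is $P_V$. The solution of (LS) is $x^\star$. A procedure is *$\epsilon$-accurate* if its output satisfies $\|\hat x-x^\star\|\le\epsilon$ with probability at least $2/3$. A tilde hides factors polylogarithmic in $m$, $d$, $\Lambda$ and $1/\epsilon$.

**Paper Organization:** Section II reduces (LS) to a projection problem, and Section III lists the assumptions. Section IV examines the sampling oracle on which the method rests. Section V contains the algorithm and the main theorems. Earlier work and applications follow in Sections VI and VII. All proofs are in the Appendix.

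## II. Algorithm Development

Suppose that $Ax^\star=b$, and that all nodes know a point $x$ and a radius $\rho\ge\|x^\star-x\|$. Put $u=(x^\star-x)/\rho$ and $N=d+1$. Node $i$ can form
$$M_i=\tfrac12\big[A_i,\ -(b_i-A_ix)/\rho\big].$$
These blocks stack to
$$M=\tfrac12A\,[I,\,-u]. \tag{1}$$
We have $\|M\|\le1$, and the kernel of $M$ is the line through $(u,1)$. Since $MM^\top\succeq AA^\top/4$, we also have $\Lambda(M)\le2\Lambda(A)$.

Let $\Pi$ be the projector onto this kernel and $e_N$ the last basis vector. Then
$$\Pi e_N=\frac{(u,1)}{1+\|u\|^2}. \tag{2}$$
A constant-accuracy estimate of $\Pi e_N$ therefore lets the nodes halve $\rho$. Augmentation by one coordinate is used in [12], and iterative refinement of quantum solvers in [11].

We access matrices through unitaries. Regard $\mathbb C^N$ as a known subspace of a larger space, with projector $P_{\rm in}$. Let $P_{\rm out}$ be another known projector. A unitary $O$ *encodes* $M$ if
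$$\|P_{\rm out}Oy\|=\|My\|\quad\text{for all }y\in\mathbb C^N.$$
The usual *block encoding*, in which $M$ is the top left block of $O$, is a special case. A *query* is one use of $O$ or $O^\dagger$, possibly controlled.

Algorithm 1 builds an encoding by passing a small register through the network. Algorithm 2 is the outer loop.

> **Algorithm 1: Relay**
>
> The register holds a flag in $\{0,\dots,m\}$ and a vector in $\mathbb C^N$. Flag $0$ is the input subspace, and $P_{\rm out}$ projects onto the other flags. Nodes are numbered in depth-first order along a spanning tree rooted at node 1.
>
> 1. Node $i$ computes $K_i=I-M_i^\top M_i$ and $S_i=(I-K_i^2)^{1/2}$.
> 2. For $i=1,\dots,m$, node $i$ receives the register and applies $\begin{pmatrix}K_i&-S_i\\S_i&K_i\end{pmatrix}$ on flags $\{0,i\}$. It does nothing if $\|M_i\|>1$.
> 3. The register returns to node 1.

> **Algorithm 2: Refinement**
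>
> Start from $x=0$ and $\rho=2$. Repeat the following $R=\lceil\log_2(2/\epsilon)\rceil$ times.
>
> 1. Node 1 runs Algorithm 3 on $e_N$, independently $O(\log(2R))$ times, with Algorithm 1 as the encoding. Each run is stopped at ten times the bound on its expected cost.
> 2. Each output $(z',z'')\in\mathbb R^d\times\mathbb R$ gives a candidate $z'/z''$.
> 3. Node 1 selects a candidate of norm at most $2$ that is within $1/5$ of the candidates from a majority of the runs. It selects $0$ if there is none.
> 4. It rounds the selection to a vector $\hat u$, with error at most $1/10$, and broadcasts $\hat u$.
> 5. All nodes set $x\leftarrow x+\rho\hat u$ and $\rho\leftarrow\rho/2$.

## III. Assumptions

**Assumption 1.** The network is connected. The cost of a protocol is the worst-case total number of qubits sent over its edges, where a bit counts as a qubit. Local computation is unrestricted, no prior entanglement is supplied, and node 1 produces the output.

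**Assumption 2.** The matrix $A$ has full column rank, $\|A\|\le1$ and $\|x^\star\|\le1$. A bound $\Lambda\ge\Lambda(A)$ is known.

**Assumption 3.** The data can be interpolated, so $Ax^\star=b$.

Assumption 2 implies $\Lambda\ge d$. It places no condition on how the rows are divided among the nodes. Section VII treats problems without Assumption 3.

## IV. Understanding the Cost of Filtered Samples

Let $O$ encode a real matrix $M$ with $N\ge2$ columns and a one-dimensional kernel. Following Szegedy [13], define
$$W=(2P_{\rm in}-I)(I-2O^\dagger P_{\rm out}O).$$
On $\mathbb C^N$, define the filters
$$G_j=2^{-j}\sum_{a=0}^{2^j-1}P_{\rm in}W^aP_{\rm in},\qquad F_j=G_j\cdots G_1,\qquad F_0=I.$$

**Lemma 1.** *The $F_j$ are commuting real symmetric contractions, and they fix $\ker M$. A right singular vector of $M$ with singular value $\sigma>0$ is an eigenvector of $F_j$, with eigenvalue at most $\min\{1,2^{-j}/\sigma\}$ in absolute value. In particular,*
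$$\operatorname{tr}F_j^2\le\min\{N,\ 1+2^{-j}\Lambda(M)\}.$$

We adjoin a reference vector $e_0$, orthogonal to everything else, on which $W$ acts as the identity. One control qubit implements this.

> **Filtered Sampling Oracle, $\mathrm{FSO}(z,J,\nu)$**
>
> Return the average of $\lceil\nu(1+\|z\|^2)\rceil$ independent samples, each obtained as follows.
>
> **(1) Preparation.** Prepare the state $(e_0+z)/\sqrt{1+\|z\|^2}$.
>
> **(2) Tests.** For $j=1,\dots,J$, put a counter in uniform superposition over $0\le a<2^j$ and apply $W^a$. Measure whether the counter is still uniform and the state lies in $\mathbb Ce_0\oplus\mathbb C^N$. At the first failure, stop and let the sample be $0$.
>
> **(3) Readout.** Apply the measurement with effects $2^{-(N+1)}ss^\top$, indexed by $s=(s_0,s')\in\{\pm1\}\times\{\pm1\}^N$. The sample is $\frac12(1+\|z\|^2)s_0s'$.

Step (2) combines linear combinations of unitaries [14] with the early stopping used in variable-time algorithms [6]. Step (3) is a randomized measurement of the kind used for classical shadows [15].

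**Lemma 2.** *For $z\in\mathbb R^N$ and $\nu\ge1$, the oracle returns $F_Jz+\xi$, where*
$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^\top\preceq\frac{1+\|F_Jz\|^2}{\nu}\,I.$$
*Its expected number of queries is at most*
$$4\nu\sum_{j=1}^J2^j\big(1+\|F_{j-1}z\|^2\big). \tag{3}$$
*In expectation, at most $2\nu(1+\|F_Jz\|^2)$ samples reach step (3).*

Ordinary tomography corresponds to one call with $2^J\approx\kappa$ and $\nu\approx d$. Its cost is about $d\kappa$.

Now consider the same deep filter with far fewer samples. The result can have error much larger than the signal. However, the error is spread over all directions, and little of it lies along the few directions with small singular values. A shallower filter removes most of it. That filter is cheaper, so the next call can afford more samples.

A noisy input has large norm and forces the oracle to start many samples. By (3), this does little harm, because most of those samples fail an early, inexpensive test.

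## V. Kernel Projection with Switching between Filter Depths

Our algorithm applies this observation repeatedly. Each call halves the length of the filter and raises the sample parameter by a factor of at most two. Only a classical vector passes from one call to the next.

> **Algorithm 3: Filter and Read**
>
> **Input:** an encoding of $M$, a bound $\Lambda_M\ge\Lambda(M)$, and a vector $z$ with $\|z\|\le1$.
>
> 1. Set $z_{J_0}=z$.
> 2. For $J=J_0,J_0-1,\dots,1$, set $z_{J-1}=\mathrm{FSO}(z_J,J,\nu_J)$.
> 3. Return $z_0$.

### A. Determining the Sample Sizes

We take $\nu_J$ proportional to a bound on the number of directions that survive $F_J$. With $\eta=1/200$, let
$$J_0=\lceil\log_2(2\Lambda_M/\eta)\rceil,\qquad t_j=\min\{N,2^{J_0+1-j}\},\qquad\nu_J=12J_0t_J/\eta^2. \tag{4}$$

**Lemma 3.** *With the parameters in (4), Algorithm 3 satisfies $\mathbb E\|z_0-\Pi z\|^2\le\eta^2$. Its expected number of queries is $O(\Lambda_M\log^2(2\Lambda_M))$.*

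### B. Query Complexity

In the query model, $b$ is given explicitly and $A$ is given through a block encoding.

**Theorem 1.**

*(i) Under Assumptions 2 and 3, there is a $\frac1{10}$-accurate algorithm that makes $O(\Lambda\log^2(2\Lambda))$ queries.*

*(ii) Fix any $1\ge\sigma_1\ge\dots\ge\sigma_d>0$. Suppose an algorithm is $\frac1{10}$-accurate on all square systems with these singular values and $\|x^\star\|\le1$. Then its number of queries is at least*
$$\frac{1}{40(1+\ln d)}\sum_{j=1}^d\frac1{\sigma_j}.$$

Thus $d\kappa$ is the right answer only when the average of the numbers $1/\sigma_j$ is comparable to their maximum, up to logarithmic factors.

### C. Communication Complexity of Algorithm 2

Algorithm 1 does not encode $M$ itself, but it preserves what Lemma 3 needs.

**Lemma 4.** *For $M$ as in (1), Algorithm 1 encodes a real matrix $\tilde M$ with*
$$\ker\tilde M=\ker M,\qquad\Lambda(\tilde M)\le(1+\lceil\log_2m\rceil)\,\Lambda(M).$$

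**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 is $\epsilon$-accurate for every $\epsilon\in(0,1)$, and it communicates $\tilde O(m\Lambda)$ qubits.*

### D. Separation from Classical Protocols

A small value of $\Lambda$ might conceivably help classical protocols just as much. The next theorem excludes this. It allows shared randomness, arbitrary messages and any number of rounds.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge C$ be an integer, and let $d\ge Ck^3\log k$ be a multiple of $4$. Consider the square two-node instances satisfying Assumptions 2 and 3 with*
$$\kappa\le2k,\qquad\Lambda=Cd\log k.$$
*Every classical protocol that is $10^{-3}$-accurate on these instances communicates at least $c\,dk/\log k$ bits.*

On this class, Theorem 2 gives $\tilde O(d)$ qubits. Taking $k$ of order $(d/\log d)^{1/3}$ gives the separation
$$\tilde O(d)\ \text{qubits}\qquad\text{versus}\qquad\Omega\big((d/\log d)^{4/3}\big)\ \text{bits}.$$

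The quantum cost is optimal up to logarithmic factors. The class contains $A=I$, where node 2's half of $b$ can be any of $2^{\Omega(d)}$ well-separated points. Conveying such a point takes $\Omega(d)$ qubits [17].

## VI. Related Work

Quantum linear system solvers [5], [6], [12] return a state, and several work by filtering onto an eigenspace [12], [18]. Classical output is usually obtained by treating the solver as a black box inside tomography [9], [10], followed by refinement [11]. State restoration [19] and catalytic tomography [20] reuse one copy of a ground state, at a cost per measurement governed by the inverse spectral gap. Our iteration resembles the noisy power method [21], and its single sweep through the scales resembles cascadic multigrid [22].

Quantum communication advantages are known for sampling from regression solutions [7] and for inference and gradient estimation in certain circuit models [23]. The recent separation from dequantized algorithms in [24] also concerns sampling. Over finite fields, by contrast, quantum communication does not help to determine the rank of a shared matrix [25].

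On the classical side, the lower bounds of [1], [2] do not grow with the condition number. The quadratic bound of [3] for linear systems concerns exact solutions. The bounds of [26], [27] that grow with the condition number restrict the operations of the algorithm. None of these gives Theorem 3, so we prove it here. The proof draws on pointer chasing [28] and on the density-restoring step of lifting theorems [29]. Its instances are related to Raz's vector and rotation problem [30].

**Table I.** Two-node upper bounds for returning the full solution, with logarithmic factors omitted.

| Method | Messages | General cost | Square Gaussian design |
|---|---|---|---|
| Send the local quadratic | bits | $d^2$ | $d^2$ |
| Chebyshev iteration | bits | $d\kappa$ | $d^2$ |
| Solver, tomography and refinement [7], [10], [11] | qubits | $d\kappa$ | $d^2$ |
| **Theorem 2** | qubits | $\sum_j1/\sigma_j$ | $d$ |

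## VII. Applications

### A. Saddle Point Problems and Noisy Regression

The stationarity condition for an average of quadratic saddle functions is a linear system with an additively shared matrix.

**Corollary 1.** *Let node $i$ hold a square matrix $B_i$ and a vector $c_i$, both of norm at most $1$. Let $B$ and $c$ be their averages. If $B$ is invertible and a bound $\Lambda\ge\Lambda(B)$ is known, then $B^{-1}c$ can be computed $\epsilon$-accurately with $\tilde O(m\Lambda)$ qubits.*

**Corollary 2.** *Let $A$ have $n\ge d$ rows, with $\|A\|,\|b\|\le1$. Let $\lambda\ge0$ and $s\in(0,1]$ satisfy $\lambda\le s^2\le\lambda+\sigma_d^2$. Suppose the nodes know $s$ and a bound*
$$\Lambda\ge\sum_{j=1}^d(\sigma_j^2+\lambda)^{-1/2}+\frac{n-d}{s}.$$
*Then the minimizer of $\|Ax-b\|^2+\lambda\|x\|^2$ can be computed $\epsilon$-accurately with $\tilde O(m^2\Lambda)$ qubits.*

### B. Random Designs near the Interpolation Threshold

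A Gaussian design is worst conditioned when the number of examples is close to $d$. The cost of our protocol has no polynomial peak there.

**Corollary 3.** *Let $d$ be large and $d\le n\le2d$. Let $A=G/(6\sqrt d)$, where $G\in\mathbb R^{n\times d}$ has independent standard Gaussian entries. With probability at least $0.9$, both statements below hold for every division of the rows.*

*(i) Every consistent system with $\|x^\star\|\le1$ can be solved $\epsilon$-accurately with $\tilde O(md)$ qubits.*

*(ii) Ridge regression with any $\|b\|\le1$ and $\lambda\in[0,1]$ can be solved $\epsilon$-accurately with $\tilde O(m^2d)$ qubits.*

The method also saves time on a single machine. Here we assume unit-cost classical arithmetic and quantum random access memory (QRAM).

**Corollary 4.** *A square system satisfying Assumption 2 can be solved $\epsilon$-accurately in time $\tilde O(d^2+\|A\|_F\Lambda)$, including the time to load the input. For a square Gaussian design, this is $\tilde O(d^2)$ with probability at least $0.9$.*

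## VIII. Conclusion

The query cost of reading out the solution of a linear system is governed by the sum of the reciprocal singular values. This gives a polynomial quantum advantage in communication for least squares with fully classical output.

The results have three limits. They give no gain when $\Lambda(A)$ is of order $d\kappa$. Theorem 1(ii) concerns queries, and does not rule out better communication protocols for such spectra. Finally, Theorem 3 covers a random unitary ensemble with $\kappa$ up to about $d^{1/3}$, and we do not prove a classical lower bound for Gaussian designs.

# Appendix

## A. Basic Results on the Filters and the Oracle

**Proof of Lemma 1.** Put $Q=O^\dagger P_{\rm out}O$. On $\mathbb C^N$ we have $P_{\rm in}QP_{\rm in}=M^\top M$. Let $v$ be a real unit right singular vector, with singular value $\sigma=\sin\alpha$.

If $\sigma=0$, then $Qv=0$ and $Wv=v$. If $\sigma=1$, then $Qv=v$ and $Wv=-v$. Otherwise,
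$$Qv=\sin\alpha\,(\sin\alpha\,v+\cos\alpha\,v')$$
for a unit vector $v'$ with $P_{\rm in}v'=0$. The plane spanned by $v$ and $v'$ is invariant under both projectors, and $W$ rotates it by $2\alpha$.

In all cases $P_{\rm in}W^av=\cos(2a\alpha)v$. For $\sigma>0$, every partial sum of the geometric series $\sum_ae^{2\mathrm ia\alpha}$ has modulus at most $1/\sigma$. This proves the eigenvalue bound for $G_j$, and hence for $F_j$. The trace bound follows from $\min\{1,y\}^2\le y$ for $y\ge0$. ∎

**Proof of Lemma 2.** Passing test $j$ applies the operator $1\oplus G_j$. After $j$ successful tests, the unnormalized state is
$$\frac{e_0+F_jz}{\sqrt{1+\|z\|^2}}.$$
Its squared norm is the probability of passing those tests. Test $j$ uses fewer than $2^{j+1}$ queries, and at most $2\nu(1+\|z\|^2)$ samples are started. This proves (3) and the bound on the number of surviving samples.

Let $\zeta=(\zeta_0,\zeta')$ be the unnormalized state after test $J$. The effects in step (3) sum to the identity. The joint probability of surviving and observing $s$ is $2^{-(N+1)}\langle s,\zeta\rangle^2$.

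For uniform signs, $\mathbb E_s[\langle s,\zeta\rangle^2s_0s']=2\zeta_0\zeta'$. Hence one sample $Y$ has mean $F_Jz$. Also $\mathbb E_s\langle s,y\rangle^4\le3\|y\|^4$ for all real $y$. By Cauchy–Schwarz, every unit vector $a$ satisfies
$$\mathbb E\langle a,Y\rangle^2\le\tfrac34(1+\|z\|^2)^2\|\zeta\|^2=\tfrac34(1+\|z\|^2)(1+\|F_Jz\|^2).$$
Averaging the independent samples proves the covariance bound. ∎

## B. Convergence Behavior of Algorithm 3

**Proof of Lemma 3.** By Lemma 1 and (4), $\operatorname{tr}F_j^2\le t_j$ for $0\le j\le J_0$. Also $t_{j-1}\le2t_j$.

Write $z_{J-1}=F_Jz_J+\xi_J$. Each $\xi_J$ has mean zero given the earlier calls. Unrolling the recursion gives, for $0\le J\le J_0$,
$$F_Jz_J=F_J\cdots F_{J_0}z+\sum_{h=J+1}^{J_0}F_J\cdots F_{h-1}\xi_h. \tag{5}$$

*Step 1: The noise.* We show by downward induction on $J$ that the sum in (5) has second moment at most $\eta^2/2$. This implies $\mathbb E\|F_Jz_J\|^2\le2$. The claim is trivial for $J=J_0$.

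Suppose it holds at all indices $h>J$. Lemma 2 gives $\mathbb E\xi_h\xi_h^\top\preceq3I/\nu_h$. The terms of the sum are orthogonal in expectation, and the $h$-th term contains the factor $F_{h-1}$. Their total second moment is therefore at most
$$\sum_{h>J}\frac{3\operatorname{tr}F_{h-1}^2}{\nu_h}\le\sum_{h>J}\frac{6t_h}{\nu_h}\le\frac{\eta^2}2.$$

*Step 2: The bias.* Every nonzero singular value is at least $1/\Lambda_M$. By Lemma 1,
$$\|F_0\cdots F_{J_0}-\Pi\|\le2^{-J_0}\Lambda_M\le\eta/2.$$
Taking $J=0$ in (5) gives $\mathbb E\|z_0-\Pi z\|^2\le\eta^2$.

*Step 3: The cost.* For $J<J_0$, the identity $z_J=F_{J+1}z_{J+1}+\xi_{J+1}$ yields
$$\mathbb E\|F_{j-1}z_J\|^2\le2+\frac{3t_{j-1}}{\nu_{J+1}}\le2+\frac{6t_{j-1}}{\nu_J}.$$
The last bound also holds for $J=J_0$. By (3), the call at depth $J$ has expected cost at most
$$4\sum_{j=1}^J2^j(3\nu_J+6t_{j-1})\le24\cdot2^J\nu_J+24J\,2^{J_0+2}=O(J_02^{J_0}).$$
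There are $J_0$ calls, and $2^{J_0}=O(\Lambda_M)$. ∎

We record a consequence for later use.

**Lemma 5.** *Suppose the encoded matrix has kernel spanned by $(u,1)$, with $\|u\|\le1$. Run Algorithm 3 on $e_N$, and stop it at ten times its expected-cost bound. With probability at least $0.8$, it returns $(z',z'')$ with $\|z'/z''-u\|\le1/10$.*

*Proof.* By two applications of Markov's inequality, with probability at least $0.8$ the run finishes and $\|z_0-\Pi e_N\|\le\sqrt{10}\,\eta$. Equation (2) then gives $z''\ge1/4$. Moreover,
$$\|z'-z''u\|=\big\|[I,-u](z_0-\Pi e_N)\big\|\le\sqrt{20}\,\eta.$$
Finally, $4\sqrt{20}\,\eta<1/10$. ∎

## C. Proof of Theorem 1

**Upper bound.** We have $\|b\|\le1$, so the known matrix $[0,-b]$ has a block encoding. Average it with one of $[A,0]$, using a control qubit [14]. This gives a block encoding of $\frac12[A,-b]$ at the cost of one query. That matrix is (1) with $x=0$ and $\rho=1$. Apply Lemmas 3 and 5 with $\Lambda_M=2\Lambda$.

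**Lower bound.** We use the adversary method [31]. Fix $1\le r\le d$. Let $\mathcal I$ contain the last $r$ indices, and put $\theta=\sigma_{d-r+1}$.

Choose signs $s_j$ uniformly for $j\in\mathcal I$, and set $s_j=1$ elsewhere. Let $A_s=\operatorname{diag}(s_j\sigma_j)$. Let $b_j=\sigma_j/\sqrt r$ on $\mathcal I$ and $b_j=0$ elsewhere. Then $x_j^\star=s_j/\sqrt r$ on $\mathcal I$, and $\|x^\star\|=1$. Use the self-inverse block encoding
$$O_s=\bigoplus_{j=1}^d\begin{pmatrix}s_j\sigma_j&\sqrt{1-\sigma_j^2}\\\sqrt{1-\sigma_j^2}&-s_j\sigma_j\end{pmatrix}.$$

Defer all measurements, and let $\psi_s$ be the state of the algorithm. Write $s^j$ for $s$ with its $j$-th sign flipped, and define
$$\Phi=\sum_{j\in\mathcal I}\mathbb E_s|\langle\psi_s,\psi_{s^j}\rangle|.$$
Initially $\Phi=r$. Let $P_j$ project onto the $j$-th plane of the direct sum. The operator $O_sO_{s^j}-I$ is supported on this plane and has norm at most $2\theta$. Thus one query, controlled or not, changes $\Phi$ by at most
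$$2\theta\sum_{j\in\mathcal I}\mathbb E_s\|P_j\psi_s\|\,\|P_j\psi_{s^j}\|\le2\theta.$$

An output within $1/10$ of $x^\star$ has at least $0.99r$ correct signs. Hence a random sign is recovered with probability at least $0.66$.

Let $\delta_{s,j}$ be the total variation distance between the output laws for $s$ and $s^j$. Its average over $s$ and $j$ is at least $0.32$. The final overlap is at most $1-\delta_{s,j}^2/2$, so Jensen's inequality gives $\Phi\le0.95r$ at the end.

The number of queries $T$ therefore satisfies $1/\sigma_{d-r+1}\le40T/r$. Summing over $r$ proves the claim. ∎

## D. Proofs for the Communication Protocol

**Proof of Lemma 4.** The matrices $K_i$ and $S_i$ commute and satisfy $K_i^2+S_i^2=I$, so each local operation is orthogonal.

For an input $y$, put $y_0=y$ and $y_i=K_iy_{i-1}$. The component left at flag $i$ is $S_iy_{i-1}$. These components define $\tilde My$. If $My=0$, they all vanish.

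Put $w_i=M_iy_{i-1}$. Since $0\preceq M_i^\top M_i\preceq I$, we have $S_i^2\succeq M_i^\top M_i$. Hence $\|\tilde My\|\ge\|w\|$. Also,
$$y_{i-1}=y-\sum_{j<i}M_j^\top w_j.$$
It follows that $My=(I+X)w$, where $X$ is the strictly lower block-triangular part of $MM^\top$.

We bound $X$ by the standard dyadic argument, as in the analysis of Gauss–Seidel iteration [16]. Split the block indices into halves recursively. At each of the $\lceil\log_2m\rceil$ levels, the lower left submatrices occupy disjoint rows and disjoint columns. Their sum has norm at most $\|MM^\top\|\le1$. Therefore
$$\|My\|\le(1+\lceil\log_2m\rceil)\|\tilde My\|.$$
The kernels coincide, and the Courant–Fischer theorem gives the bound on $\Lambda(\tilde M)$. ∎

**Proof of Theorem 2.** Use $\Lambda_M=2(1+\lceil\log_2m\rceil)\Lambda$. We maintain the invariant $\|x^\star-x\|\le0.9\rho$, which holds initially.

Suppose it holds at the start of a round. By Lemmas 4 and 5, each run gives a candidate within $1/10$ of $u$ with probability at least $0.8$. By Hoeffding's inequality, a majority do so except with probability $1/(3R)$.

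In that event, a valid selection exists, and every valid selection is within $3/10$ of $u$. Hence $\|\hat u-u\|\le0.4$, which preserves the invariant. After $R$ rounds, the error is at most $\epsilon$ with probability at least $2/3$.

A query sends $O(\log(md))$ qubits over $2(m-1)$ edges. Its inverse follows the same tour backwards. Node 1 keeps all counters and controls, since controlling $W$ only requires controlling its two known reflections. By Lemma 3, there are $\tilde O(\Lambda)$ queries in total. The broadcasts cost $\tilde O(md)$ bits, and $d\le\Lambda$. ∎

## E. Proof of Theorem 3

We use two facts about a Haar-distributed $n\times n$ unitary matrix $U$.

- **Concentration** [32, Theorem 5.17]. If $g$ is real-valued and $\ell$-Lipschitz in Frobenius norm, then $\Pr[g(U)\ge\mathbb Eg(U)+t]\le e^{-(n-2)t^2/(24\ell^2)}$.
- **Traces** [33]. For integers $j\ge1$, $\mathbb E|\operatorname{tr}U^j|^2=\min\{j,n\}$.

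### E.1 The instance

Let $D=d/4$, $q=1-1/k$ and $\gamma=\sqrt{1-q^2}$. The two nodes hold independent Haar unitaries $U_0$ and $U_1$ on $\mathbb C^D$. On $\mathbb C^{2D}$, define
$$T(x_0,x_1)=(U_1x_1,U_0x_0),\qquad e=(e_1,0),$$
and take
$$A=\tfrac12(I-qT),\qquad b=\gamma e/8.$$
Each node knows one block of rows. Separating real and imaginary parts gives a real $d\times d$ system with $\|A\|\le1$ and $\kappa\le2k$. Its solution is $x^\star=z^\star/4$, where
$$z^\star=\gamma\sum_{l\ge0}q^lT^le.$$

The matrices $T$ and $e^{\mathrm i\theta}T$ have the same law for every $\theta$. Therefore a randomly chosen eigenvalue of $T$ is uniform on the circle, and
$$\mathbb E\Lambda(A)=O(d)\int_{-\pi}^{\pi}\frac{d\theta}{|1-qe^{\mathrm i\theta}|}=O(d\log k).$$
The same symmetry makes the vectors $T^le$ orthogonal in expectation, so $\mathbb E\|z^\star\|^2=1$. By Markov's inequality, for large $C$ the instance belongs to the stated class with probability at least $1-1/16-1/100$.

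### E.2 A recursion for what the transcript reveals

Put $v_0=e_1$ and $v_{l+1}=U_{l\bmod2}\,v_l$. The nonzero block of $T^le$ is $v_l$. Write $H_l=(v_0,\dots,v_l)$.

Let $r=2^L$ be the power of two in $[k,2k)$, and set
$$K=2k+2r,\qquad B=\Big\lfloor\frac{D}{1600(L+1)}\Big\rfloor,\qquad p=\Big\lfloor\frac{k-1}4\Big\rfloor.$$
For large $C$, we have $K\le D/4$ and $B\ge2$.

Fix a deterministic protocol of length $pB$. Let $\pi_t$ be its first $tB$ bits, with $\pi_{-1}=\pi_0$ empty. Define $a(l,t)$ as the expected sum of the $K$ largest eigenvalues of
$$\mathbb E[v_lv_l^\dagger\mid\pi_t,H_{l-1}].$$
By Ky Fan's principle, $a(l,t)$ is the largest value of $\mathbb E\|P_Zv_l\|^2$ over subspaces $Z$ of dimension at most $K$ that are determined by $(\pi_t,H_{l-1})$.

**Lemma 6.** *Let $\varphi=4(L+1)K/D+2^{-Br}$. For $1\le l\le2k$ and $0\le t\le p$,*
$$a(l+1,t)\le\tfrac12a(l,t-1)+\tfrac12a(l,t)+\varphi.$$

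*Proof.* Write $U=U_{l\bmod2}$ and $w=v_l$. Condition on $H_{l-1}$ until the last step.

Each vector in the history is obtained by evaluating one matrix at a vector determined by the past. The two matrices therefore remain independent. The matrix $U$ is Haar distributed subject to its values on a known subspace $V_0$, of dimension at most $2k$. The vector $w$ is a function of the other matrix.

A transcript prefix specifies a product set of inputs. Hence $U$ and $w$ are also independent given any prefix.

For a prefix $\pi$ of positive probability, let $\mu_\pi$ be the conditional law of $w$, and let $\Sigma_\pi=\mathbb E_{\mu_\pi}ww^\dagger$. Let $Z(\pi_t,w)$ be a subspace attaining $a(l+1,t)$.

*Step 1: Violations.* Fix a possible value $\pi$ of $\pi_t$ and a subspace $V\supseteq V_0$ of dimension at most $K$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the compression of $\Sigma_\pi$ to $V^\perp$. Break ties by a fixed rule.

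For $0\le j<L$, let $E_j$ be spanned by the eigenvectors with indices in $[2^j,2^{j+1})$. Let $E_L$ be spanned by all the remaining ones. Put $\tau_j=\operatorname{tr}(P_{E_j}\Sigma_\pi)$.

Let $\tilde Z(w)$ be the orthogonal complement of $UV$ in $Z(\pi,w)+UV$. Its dimension is at most $K$. Define
$$g_j=\Big(\mathbb E_{w\sim\mu_\pi}\|P_{\tilde Z(w)}UP_{E_j}w\|^2\Big)^{1/2}.$$
Call $(\pi,j)$ a *violation at $V$* if
$$g_j>\sqrt{2K\tau_j/D}+\sqrt{200B\,2^j\lambda_{2^j}/D}. \tag{6}$$
Here $\pi$ is a fixed label, and we do not condition $U$ on producing it.

Given $U|_V$, the spaces $\tilde Z(w)$ are fixed, and $U$ is a Haar map from $V^\perp$ to $(UV)^\perp$. Thus $\mathbb Eg_j^2\le2K\tau_j/D$. As a function of this map, $g_j$ is $\sqrt{\lambda_{2^j}}$-Lipschitz, because every matrix $\Delta$ satisfies
$$\mathbb E_{\mu_\pi}\|\Delta P_{E_j}w\|^2\le\lambda_{2^j}\|\Delta\|_F^2.$$
Since $\dim V^\perp-2\ge D/2$, concentration gives
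$$\Pr\big[(\pi,j)\text{ is a violation at }V\ \big|\ U|_V\big]\le2^{-4B2^j}. \tag{7}$$
Whether the violation occurs is determined by $U|_{V+E_j}$.

*Step 2: Removing violations.* Given $U$ and a value of $\pi_{t-1}$, start from $V=V_0$. While some extension $\pi$ of that prefix has a violation $(\pi,j)$ at $V$, choose the first such pair, replace $V$ by $V+E_j$, and pay a charge $2^j$. Declare failure as soon as the total charge reaches $r$.

A fixed list of pairs determines the successive subspaces, independently of $U$. By (7) and successive conditioning, the probability that all its entries are violations is at most the product of their bounds $2^{-4B2^j}$.

A prefix has at most $2^B$ extensions. Summing over lists with total charge at least $r$ bounds its failure probability by
$$2^{-2Br}\sum_{h\ge1}\Big(2^B\sum_{j\ge0}2^{-2B2^j}\Big)^h\le2^{-2Br}.$$
There are at most $2^{Br}$ prefixes. So, except with probability $2^{-Br}$, the procedure succeeds for all of them.

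Let $V$ be its result for the actual prefix, with $V=\{0\}$ in case of failure. Then $V$ is a function of $(U,\pi_{t-1})$, and $\dim V\le2k+r$.

*Step 3: The recursion.* Suppose the procedure succeeds. Use the decomposition of Step 1 for this $V$ and for $\pi=\pi_t$. Let $V^+$ be the span of $V$ and the first $r$ eigenvectors, so that $\dim V^+\le K$.

We have $\sum_j\tau_j\le1$ and $\sum_{j=0}^L2^j\lambda_{2^j}\le2\sum_{h\le r}\lambda_h$. No pair satisfies (6). The triangle inequality and Cauchy–Schwarz therefore give
$$\mathbb E_{\mu_\pi}\|P_{\tilde Z(w)}UP_{V^\perp}w\|^2\le\frac{4(L+1)K}{D}+\frac{800(L+1)B}{D}\sum_{h\le r}\lambda_h.$$
The last coefficient is at most $1/2$, and
$$\sum_{h\le r}\lambda_h=\operatorname{tr}(P_{V^+}\Sigma_\pi)-\operatorname{tr}(P_V\Sigma_\pi).$$

Since $U$ is unitary and $Z(\pi,w)\subseteq UV\oplus\tilde Z(w)$,
$$\|P_{Z(\pi,w)}Uw\|^2\le\|P_Vw\|^2+\|P_{\tilde Z(w)}UP_{V^\perp}w\|^2.$$
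Given $(U,\pi_t)$, the vector $w$ has law $\mu_{\pi_t}$. The conditional expectation of the left side is thus at most
$$\tfrac12\operatorname{tr}(P_V\Sigma_{\pi_t})+\tfrac12\operatorname{tr}(P_{V^+}\Sigma_{\pi_t})+\frac{4(L+1)K}D.$$

Now take full expectations. The second trace contributes at most $a(l,t)$. For the first, $V$ and $w$ are independent given $(\pi_{t-1},H_{l-1})$, so
$$\mathbb E\operatorname{tr}(P_V\Sigma_{\pi_t})=\mathbb E\|P_Vw\|^2=\mathbb E\operatorname{tr}(P_V\Sigma_{\pi_{t-1}})\le a(l,t-1).$$
Failure contributes at most $2^{-Br}$. ∎

We have $a(1,0)=K/D\le\varphi$ and $a(1,t)\le1$. Induction with Lemma 6 gives
$$a(l,t)\le l\varphi+\Pr[\mathrm{Bin}(l-1,\tfrac12)<t].$$
By Hoeffding's inequality,
$$a(l,p)\le2k\varphi+e^{-(k-1)/8}\qquad\text{for }k\le l<2k. \tag{8}$$

### E.3 The solution correlates with the later vectors

Define the test vector
$$y=k^{-1/2}\sum_{l=k}^{2k-1}T^le.$$
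Phase symmetry gives $\mathbb E\|y\|^2=1$.

For $h\in\mathbb Z$, put $m_h=\langle e,T^he\rangle$. These random variables are orthogonal, again by phase symmetry. They vanish for odd $h$. For $h=2j\ne0$, the matrix $U_1U_0$ is Haar distributed. Conjugation invariance and the trace formula give
$$\mathbb E|m_h|^2=\frac{\mathbb E|\operatorname{tr}(U_1U_0)^j|^2+D}{D(D+1)}\le\frac2D.$$

Expand $\langle y,z^\star\rangle=\sum_hc_hm_h$. The coefficients of $y$ have $\ell_1$ norm $\sqrt k$, and those of $z^\star$ have $\ell_2$ norm $1$. Young's inequality gives $\sum_h|c_h|^2\le k$. Also $c_0\ge q^{2k}\ge1/16$, since $\gamma\ge k^{-1/2}$.

Thus $\langle y,z^\star\rangle$ has mean at least $1/16$ and variance at most $2k/D$. For large $C$,
$$\Pr\big[|\langle y,z^\star\rangle|\ge1/20\big]\ge0.95. \tag{9}$$

### E.4 Finishing the proof

Suppose a $10^{-3}$-accurate protocol uses fewer than $c\,dk/\log k$ bits. Extend it arbitrarily, within the same budget, to inputs outside the class. It succeeds on our distribution with probability at least $0.618$. Fix its random bits so that this remains true.

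Let node 1 project $4\hat x$ onto the ball of radius $4$. It then announces an approximation $\hat z$ of the result, with error at most $10^{-3}$. This takes $O(D)$ further bits. For small $c$ and large $C$, the whole transcript fits in $pB$ bits.

The vector $\hat z$ is determined by the transcript and has norm at most $5$. On success, $\|\hat z-z^\star\|\le0.005$. Combine this with (9) and $\Pr[\|y\|>4]\le1/16$. With probability at least $1/2$, we get $|\langle y,\hat z\rangle|\ge0.03$. Hence
$$\mathbb E|\langle y,\hat z\rangle|^2\ge4\cdot10^{-4}.$$

On the other hand, Cauchy–Schwarz and (8) give
$$\mathbb E|\langle y,\hat z\rangle|^2\le\sum_{l=k}^{2k-1}\mathbb E|\langle T^le,\hat z\rangle|^2\le25k\big(2k\varphi+e^{-(k-1)/8}\big).$$
The right side is $O(k^3\log k/D+k^2e^{-k/8})$. For large $C$, the two bounds contradict each other. ∎

## F. Proofs for the Applications

**Proof of Corollary 1.** Node 1 prepares a uniform superposition of node indices. During one tour, node $i$ applies a block encoding of $B_i$, controlled on index $i$. Undoing the superposition gives a block encoding of $B$.

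Run Algorithm 2 from $\rho=2\Lambda$. In each round, aggregate the residual $c-Bx$ along the tree to accuracy $\rho/(100\Lambda)$. This costs $\tilde O(m\Lambda)$ bits, because the dimension is at most $\Lambda$.

Call the result $\tilde r$, and put $\tilde u=B^{-1}\tilde r/\rho$. Under the invariant of Theorem 2, $\|\tilde u-u\|\le0.01$ and $\|\tilde u\|\le1$. Node 1 encodes $\frac12[B,-\tilde r/\rho]$ as in Appendix C. The proof of Theorem 2 now gives $\|\hat u-u\|\le0.41$, which still preserves the invariant. ∎

**Proof of Corollary 2.** The minimizer is the $x$-part of the solution of
$$\begin{pmatrix}sI&A\\A^\top&-(\lambda/s)I\end{pmatrix}\begin{pmatrix}y\\x\end{pmatrix}=\begin{pmatrix}b\\0\end{pmatrix}.$$
In the singular bases of $A$, this matrix consists of $n-d$ scalar blocks equal to $s$ and $d$ blocks of size two.

The $j$-th block of size two has determinant $-(\sigma_j^2+\lambda)$. Its norm is at most $\sigma_j+s\le2\sqrt{\sigma_j^2+\lambda}$. Both of its singular values are therefore at least $\frac12\sqrt{\sigma_j^2+\lambda}$. The reciprocal singular values of the whole matrix sum to at most $4\Lambda$.

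Assign the diagonal blocks to node 1. The matrix is then a sum of $m$ locally known matrices, each of norm at most $2$. Halve all the shares and apply Corollary 1 with the bound $8m\Lambda$. ∎

**Proof of Corollary 3.** The standard Gaussian norm bound gives $\|A\|\le1$ with probability at least $0.99$. By [34], for absolute constants $c_1,C_1>0$,
$$\Pr\big[\sigma_d(G)\le t(\sqrt n-\sqrt{d-1})\big]\le(C_1t)^{n-d+1}+e^{-c_1n}.$$
Hence, for a small constant $c_2>0$, with probability at least $0.99$,
$$\sigma_d(A)\ge s_0:=c_2(n-d+1)/d.$$

Let $\mathcal N(\theta)$ count the singular values of $G/\sqrt d$ that are at most $\theta$. For $2\le j<d$, let $G'$ be a fixed $d\times(d-j)$ submatrix of $G$. Interlacing gives
$$\mathcal N(\theta)\le j+\theta^2d\,\operatorname{tr}(G'^\top G')^{-1}.$$
The inverse Wishart trace has expectation $(d-j)/(j-1)$. Taking $j=\lceil\theta d\rceil+1$ gives $\mathbb E\mathcal N(\theta)\le2\theta d+2$. This bound is trivial if that value of $j$ is at least $d$.

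On the event $\sigma_d(A)\ge s_0$,
$$\Lambda(A)\le6\Big(d+\int_{c_2/d}^1\frac{\mathcal N(\theta)}{\theta^2}\,d\theta\Big).$$
The right side has expectation $O(d\log d)$. By Markov's inequality, it is $O(d\log d)$ with probability at least $0.99$.

Part (i) follows from Theorem 2. Part (ii) follows from Corollary 2 with $s=\max\{s_0,\sqrt\lambda\}$, since $(n-d)/s=O(d)$. ∎

**Proof of Corollary 4.** We use the standard QRAM data structure [35]. It stores a matrix $M$ or a vector $z$ in nearly linear time. It then implements a block encoding of $M/\|M\|_F$, or prepares $z/\|z\|$, to error $\delta$ in time polylogarithmic in $d/\delta$.

In each round of Algorithm 2, form and store the matrix (1) in time $\tilde O(d^2)$. Since $\|M\|_F\le\|A\|_F$, we have $\Lambda(M/\|M\|_F)\le2\|A\|_F\Lambda$. By Lemma 3, the expected number of queries is $\tilde O(\|A\|_F\Lambda)$. The number of state preparations is no larger, and each oracle call stores its input vector once.

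To implement the readout, pad the dimension to a power of two. Apply fresh random signs and the Hadamard transform, and measure in the standard basis. Let $s$ be the entrywise product of the signs and the observed $\pm1$ Hadamard row. After the padding is dropped, $s$ has the required law.

One readout takes $\tilde O(d)$ time. By Lemma 2 and Appendix B, each call has at most $6\nu_J=\tilde O(d)$ readouts in expectation.

Stop the algorithm at a large constant multiple of its expected time. Choose $\delta$ inverse polynomial in that time. These two changes add an arbitrarily small constant to the failure probability, which a constant factor more repetitions absorbs.

For a Gaussian design, the proof of Corollary 3 gives $\|A\|_F\Lambda=O(d^{3/2}\log d)$, so the total time is $\tilde O(d^2)$. ∎
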